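# Query-Optimal Kernel Stein Discrepancy Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit (GoF) tests based on the kernel Stein discrepancy (KSD) need neither the normalizing constant of the target nor samples from it. They have two known weaknesses. (i) On multimodal targets they can be far less powerful than tests that know the target completely. (ii) Their usual calibration is only asymptotic. We prove that, in the worst case, the first weakness is shared by every test that evaluates the unnormalized density and its derivatives a subexponential (in the dimension) number of times. We determine the minimax separation rate of all such tests against Sobolev alternatives. It is the classical rate plus a term that depends on the curvature of the target, and a KSD test attains it. Against a single alternative, a Stein test is optimal including the constant. Blindness to mixing proportions cannot be cured even for two modes that each satisfy a Poincaré inequality. The second weakness can be removed: a wild bootstrap with three density evaluations per observation has finite-sample level for every target, attains the optimal rate, and runs in near-linear time.

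## 1 Introduction

A GoF test uses $n$ observations from an unknown law $\mathbb P$ to decide whether $\mathbb P$ equals a target $\mathbb P_0$. If $\mathbb P_0$ is completely known, the best achievable power is classical. Against alternatives of Sobolev smoothness $s$ in $r$ variables, the smallest detectable $\chi^2$-divergence has order $n^{-4s/(4s+r)}$ (Ingster and Suslina, 2003). Many targets, however, are available only through a routine that evaluates an unnormalized density. KSD tests (Chwialkowski et al., 2016; Liu et al., 2016) were designed for this situation.

Kalinke et al. (2026) show that Nyström acceleration preserves the asymptotic level and the separation rate of the quadratic-time KSD test. Hagrass et al. (2024) obtain minimax optimal tests by spectral regularization. Both works fix the target and define the alternatives through the integral operator of its Stein kernel. Deviations to which the Stein kernel is insensitive are therefore discounted from the start. The lower bounds of Cribeiro-Ramallo et al. (2026) and Gogolashvili (2026) concern the estimation of KSD itself.

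Such deviations matter. Score-based methods barely react to wrong mixing proportions (Wenliang and Kanagawa, 2020), and score matching can be very inefficient on multimodal models (Koehler et al., 2023). One may hope to do better by running Markov chains from the data, jumping between modes (Liu et al., 2023), or estimating normalizing constants. This raises a basic question: *is the loss of power a defect of Stein's method, or is it inherent in testing an unnormalized model?* Identity testing is known to be computationally hard for certain graphical models (Bezáková et al., 2020). We know of no result that identifies the best power available to efficient tests.

Calibration is a second concern. Existing finite-sample guarantees for KSD tests use samples from the target (Schrab et al., 2022) or model-specific bounds on the Stein kernel (Martinez-Taboada and Ramdas, 2025).

We allow a test unlimited computation and count only its queries to the model. Our **contributions** are the following.

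(i) For $d$-dimensional targets whose log-density has curvature at most $L$, we determine the minimax separation rate. It is the same for every budget between $n$ and $L^{d/40}$ queries, it can be polynomially larger than the classical rate, and a KSD test attains it.

(ii) We construct a near-linear-time test that attains this rate and has finite-sample level for every target.

(iii) We find the exact asymptotic power envelope against a single alternative. It is governed by the Fisher divergence and attained by a Stein test.

(iv) We show that testing the weights of two modes can require exponentially many observations or queries, even if both modes are smooth, satisfy a Poincaré inequality, and have known locations.

| Summary | Result |
|---|---|
| Minimax separation under a query budget | Theorem 1 |
| Optimal KSD test; optimal test with finite-sample level | Theorems 2, 3 |
| Reduction to an experiment without queries | Theorem 4 |
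| Sharp power envelope | Theorem 5 |
| Blindness for two modes | Theorem 6 |

Several ingredients come from earlier work. The calibration is an instance of the exchangeable sampling of Besag and Clifford (1989), with the acceptance rule of Barker (1965). Hidden wells are a standard device in lower bounds for sampling (Ge et al., 2018; Ma et al., 2019). In testing, the data reveal wells, so we hide their spatial density instead. Our priors follow Ingster's method in its heteroscedastic form (Laurent et al., 2012). The exploration argument for Theorem 6 resembles that of Childs et al. (2003).

The article is **structured** as follows. Sections 2 and 3 give the notation and the testing problem. Section 4 states the results and Section 5 proves them. The appendices contain auxiliary and external statements.

## 2 Notations

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals and densities on a torus refer to the uniform probability measure, and $*$ denotes convolution. For a scalar or vector-valued $v$ on $\mathbb T^r$ and $t\in\mathbb R$, put
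$$\hat v(\omega)=\int v(x)e^{-i\langle\omega,x\rangle}dx,\qquad \|v\|_t^2=\sum_{\omega\in\mathbb Z^r}(1+|\omega|^2)^t|\hat v(\omega)|^2 .$$
Lebesgue norms are written $\|\cdot\|_{L^p}$, and matrices carry the operator norm. Points of $\mathbb T^d$ are $w=(x,z)\in\mathbb T^r\times\mathbb T^{d-r}$. For $\delta\in\mathbb R^r$ we write $w+\delta=(x+\delta,z)$. The standard normal distribution function is $\Phi$, and $q_\alpha=\Phi^{-1}(1-\alpha)$. For $\xi_1,\dots,\xi_n$ in a Hilbert space,
$$U_n(\xi)=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$
Unless stated otherwise, the constants $c,C>0$ and those in $\lesssim,\gtrsim,\asymp$ depend only on the parameters of Assumption 1. They never depend on $n$, $L$, $d$ or the query budget $m$.

## 3 Background

### 3.1 Kernel Stein Discrepancy

A target is a positive integrable function $f$ on $\mathbb T^d$. Let $\mathbb P_f$ be the law with density proportional to $f$, and let $\pi_f$ be the density of its $x$-marginal. For differentiable $f$, put $\zeta=\nabla_x\log f$.

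Let $k(x-x')$ be a kernel on $\mathbb T^r$ with reproducing kernel Hilbert space $\mathcal H_k$. Then
$$\Big\|\int k(\cdot-x)v(x)\,dx\Big\|_{\mathcal H_k}^2=\sum_\omega\hat k(\omega)|\hat v(\omega)|^2. \tag{1}$$
For smooth $k$, the Langevin–Stein feature is $\Psi(w)=\zeta(w)k(\cdot-x)+\nabla_xk(\cdot-x)\in\mathcal H_k^r$. Its Stein kernel is
$$K_0(w,w')=\langle\zeta(w),\zeta(w')\rangle k(x-x')+\langle\zeta(w')-\zeta(w),\nabla k(x-x')\rangle-\operatorname{tr}\nabla^2k(x-x'). \tag{2}$$
The KSD of $\mathbb P$ is $\|\mathbb E_{\mathbb P}\Psi\|$. Given observations $W_i=(X_i,Z_i)$, its square is estimated by $U_n(\Psi)$, where $\Psi_i=\Psi(W_i)$.

### 3.2 Goodness-of-Fit Testing with a Query Budget

A *test with $m$ queries* is a randomized algorithm that receives i.i.d. observations $W_1,\dots,W_n$ and adaptively chooses at most $m$ points. At each point it learns the value and all existing derivatives of $f$. It has no other access to $f$. This covers KSD tests and their Nyström versions, as well as tests that use MCMC, tempering or annealed importance sampling.

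**Assumption 1.** The integer $r\ge1$ and the numbers $s\ge1$, $A>0$ and $\alpha,\beta\in(0,1)$ are fixed, with $s>r/2$ and $\alpha+\beta<1$.

For $L\ge1$ and $d\ge r$, the class of targets is
$$\mathcal T_L=\big\{f\in C^2(\mathbb T^d):\ f>0,\ \sup_w\|\nabla^2\log f(w)\|\le L,\ \|\log\pi_f\|_s\le A\big\}.$$
The alternatives are the laws $\mathbb P_{f,g}$ with density proportional to $e^{g(x)}f(x,z)$. Thus the model may miss one smooth factor in $r$ of its $d$ variables. The number $L^{-1/2}$ is the smallest width that a mode can have. No mixing condition is imposed.

Let $\Delta^*(n,m,L)$ be the infimum of the $\Delta>0$ for which some test with $m$ queries satisfies, for all $f\in\mathcal T_L$,
$$\mathbb P_f^n(\text{reject})\le\alpha,\qquad \mathbb P_{f,g}^n(\text{accept})\le\beta\ \text{ whenever }\|g\|_s\le A,\ \chi^2(\mathbb P_{f,g},\mathbb P_f)\ge\Delta. \tag{3}$$

## 4 Optimal Goodness-of-Fit Testing with KSD

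### 4.1 The Minimax Separation Rate

For $n\ge4rL$, define
$$\Delta_{n,L}=n^{-\frac{4s}{4s+r}}+\begin{cases}L/n,& r\le3,\\ (L/n)\sqrt{\log(n/L)},& r=4,\\ (L/n)^{\frac{4s}{4s+r-4}},& r\ge5.\end{cases}$$
The main result is proved in Section 5.4.

**Theorem 1 (Minimax separation under a query budget).** Under Assumption 1, there are constants $L_0,d_0$ such that, for all $L\ge L_0$, $d\ge d_0$ and $4rL\le n\le m\le L^{d/40}$,
$$\Delta^*(n,m,L)\asymp\Delta_{n,L}.$$

**Remark 1.**

(a) **Price of an unnormalized model.** A test that knows $\pi_f$ can apply the classical procedure to $X_1,\dots,X_n$ and attains the first term alone. The second term is the cost of having only query access.

(b) **Threshold.** For $r\ne4$, the classical rate is attainable exactly when $L\lesssim n^{\min(r,4)/(4s+r)}$. For larger $L$, even $L^{d/40}$ queries improve on $n$ queries by at most a constant factor.

(c) **Fixed dimension.** With $L=n^a$, $0<a<1$, any given polynomial budget is covered in a sufficiently large fixed dimension.

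(d) **Scope.** The lower bound is a worst-case statement about query access. It does not apply to a test that exploits a formula for a particular $f$. We do not treat $s\le r/2$ or adaptation to unknown $s$ and $L$.

### 4.2 Two Optimal Tests

Put
$$\sigma_\omega^2=1+L/|\omega|^2,\qquad S(J)^2=\sum_{0<|\omega|\le J}\sigma_\omega^4 .$$
From now on, $J$ is the largest number in $\{1,2,4,\dots\}$ with $J^{2s}S(J)\le n$, and $S=S(J)$. Lemma A.1 shows that
$$J^{-2s}\asymp S/n\asymp\Delta_{n,L}. \tag{4}$$

**Theorem 2 (Optimality of KSD).** Let Assumption 1 hold, $L\ge1$ and $n\ge4rL$. Take $\hat k(\omega)=(1+|\omega|^2)^{-1}\mathbf 1_{\{|\omega|\le J\}}$. There are constants $C_1,C_2$ such that the test rejecting when $U_n(\Psi)>C_1\Delta_{n,L}$ satisfies (3) with $\Delta=C_2\Delta_{n,L}$. It uses $n$ queries.

The level of this test relies on $f\in\mathcal T_L$. To remove that requirement, we replace derivatives by random differences.

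For $0<b\le1$, let $\Lambda_b(x)=\prod_{l\le r}\frac{2\pi}b(1-|x_l|/b)_+$ on $[-\pi,\pi)^r$. Define the kernels
$$k_0=\Lambda_{1/J},\qquad k_1=L\sum_{j=0}^{\log_2J}4^{-j}\Lambda_{2^{-j}} .$$
Let $\tau^2=1/(16L)$, and define a feature in $\mathcal H_{k_0}\oplus\mathcal H_{k_1}^r$ by
$$\xi(w,\delta)=\Big(k_0(\cdot-x)-\frac{f(w+2\delta)}{f(w)}k_0(\cdot-x-2\delta),\ \ \frac{f(w+\delta)}{f(w)}\,\frac\delta\tau\,k_1(\cdot-x-\delta)\Big). \tag{5}$$
Fix an integer $c_b\ge2/\alpha$. The test proceeds as follows.

1. Draw independent $\delta_i\sim\mathcal N(0,\tau^2I_r)$. Compute $U_n(\xi)$ with $\xi_i=\xi(W_i,\delta_i)$.
2. Put $a_i=f(W_i+2\delta_i)/f(W_i)$. Draw independent multipliers $R_i$, equal to $1$ with probability $1/(1+a_i)$ and to $-1/a_i$ otherwise. Compute $U_n$ from $(R_i\xi_i)_{i\le n}$. Repeat this $c_b$ times to obtain $U^{(1)},\dots,U^{(c_b)}$.
3. Reject if $1+\#\{j:U^{(j)}\ge U_n(\xi)\}\le\alpha(c_b+1)$.

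**Theorem 3 (Finite-sample level with optimal power).** Let Assumption 1 hold, $L\ge1$ and $n\ge4rL$.

(i) The test has level at most $\alpha$ for every positive integrable $f$.

(ii) It satisfies (3) with $\Delta=C\Delta_{n,L}$.

(iii) It uses $3n$ values of $f$, no derivatives, and $O(c_bn\log^{r+1}n)$ further arithmetic operations.

### 4.3 The Limits of Query Access

Let $\nu$ be the density on $\mathbb T^r$ proportional to $\exp(\kappa\sum_{l\le r}\cos x_l)$. Here $\kappa=L/(1+C_0/\log L)$, with an absolute constant $C_0$ fixed in Section 5.3. For $V\sim\nu$, represented in $[-\pi,\pi)^r$, Laplace's method gives
$$L\,\mathbb EVV^{\mathsf T}\to I_r\quad(L\to\infty),\qquad \mathbb E|V|^4\lesssim L^{-2}. \tag{6}$$
For a density $\rho$ and a bounded $g$ on $\mathbb T^r$, let $\mathbb Q_{\rho,g}$ be the law of a pair $(X,Y)$ with density proportional to $e^{g(x)}\nu(x-y)\rho(y)$.

**Theorem 4 (Reduction).** Under Assumption 1, there are $L_0$ and $d_0\ge60$ such that the following holds for $L\ge L_0$, $d\ge d_0$ and $n,m\le L^{d/40}$. To each density $\rho$ one can associate a random smooth target $f_\rho$. To each test $\varphi$ with $m$ queries one can associate a randomized test $\psi$ on $(\mathbb T^r\times\mathbb T^r)^n$. Whenever $\|\rho\|_s\le B$ and $\|g\|_{L^\infty}\le B$, they satisfy:

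(i) with probability at least $1-C/L$, $\ \sup\|\nabla^2\log f_\rho\|\le L$ and $\|\pi_{f_\rho}-\nu*\rho\|_s\le C/L$;

(ii) $\big|\mathbb E\,\mathbb P^n_{f_\rho,g}(\varphi\text{ rejects})-\mathbb Q_{\rho,g}^n(\psi\text{ rejects})\big|\le C/L$.

The constant $C$ depends only on $r,s,B$.

**Remark 2.** The variable $Y$ is the centre of the mode that contains the observation. The density $\rho$ of the modes is a nuisance parameter which the queries do not reveal. The remaining evidence lies in the displacement $X-Y$, whose conditional mean is about $\nabla g(Y)/L$ for smooth $g$. This score difference is what Stein statistics measure.

Against a single alternative the reduction gives the exact constant. Let $\pi$ be a smooth positive density and $g$ a smooth nonconstant function on $\mathbb T^r$. Let $\pi_g$ be the density proportional to $e^g\pi$, and let $\mathcal I=\int|\nabla g|^2\pi_g$ be their Fisher divergence. As $L\to\infty$, call a sequence of tests *valid* if $\limsup\sup_{f\in\mathcal T_L}\mathbb P_f^n(\text{reject})\le\alpha$. Call a sequence $f_L\in\mathcal T_L$ *admissible* if $\pi_{f_L}\to\pi$ uniformly.

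**Theorem 5 (Sharp power envelope).** Let Assumption 1 hold with $\alpha<1/2$, $\|\log\pi\|_s<A$ and $\|\log\pi_g\|_s<A$. Let $L\to\infty$ with $n/L\to t\in(0,\infty)$ and $d=d(L)\ge d_0$.

(i) For every valid sequence of tests with at most $L^{d/40}$ queries, some admissible sequence satisfies
$$\limsup\mathbb P^n_{f_L,g}(\text{reject})\le\Phi(\sqrt{t\mathcal I}-q_\alpha).$$

(ii) Let $H=-\operatorname{tr}\nabla^2g-\langle\zeta,\nabla g\rangle$. The Stein test that rejects when
$$\sum_iH(W_i)>q_\alpha\Big(L\sum_i|\nabla g(X_i)|^2\Big)^{1/2}$$
is valid. If $\sqrt{t\mathcal I}>q_\alpha$, its power has limit inferior at least $\Phi(\sqrt{t\mathcal I}-q_\alpha)$ along every admissible sequence.

**Remark 3.** For $\beta<1/2$, the required sample size is therefore $(1+o(1))(q_\alpha+q_\beta)^2L/\mathcal I$. A test that knows $\pi_f$ needs only a bounded number of observations. The function $H$ is the estimating function of score matching for the family $e^{\theta g}f$ at $\theta=0$. In this testing problem, an efficiency loss of the kind found by Koehler et al. (2023) is thus unavoidable within the query budget.

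### 4.4 Blindness for Two Modes

The targets of Theorem 4 have many modes. The next result shows that two modes already suffice to hide mixing proportions. It uses the same query model on $\mathbb R^d$. Let $B_\pm$ be the disjoint balls of radius $66d$ around $\pm100d\,e_1$.

**Theorem 6 (Blindness for two modes).** There are absolute constants $c,C>0$ such that, for all large $d$, there is a class $\mathcal T$ of targets $f=f_++f_-$ on $\mathbb R^d$ with the following properties.

(i) The Hessians of $\log f$ and $\log f_\pm$ have norm at most $Cd^2$, and $\mathbb P_{f_\pm}(B_\pm)\ge1-e^{-cd}$.

(ii) Both laws $\mathbb P_{f_\pm}$ satisfy $\operatorname{Var}\phi\le Cd^3\,\mathbb E|\nabla\phi|^2$ for all smooth $\phi$.

(iii) Suppose a test with $n,m\le e^{cd}$ has level $\alpha$ on $\mathcal T$. Then there is $f\in\mathcal T$ with $\int f_-\le e^{-cd}\int f$ for which its power against $\frac12\mathbb P_{f_+}+\frac12\mathbb P_{f_-}$ is at most $\alpha+e^{-cd}$.

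**Remark 4.** In (iii), half of the data fall in a known ball to which the model gives exponentially small probability. Properties (i) and (ii) are the usual conditions for polynomial-time mixing of Langevin algorithms within each mode. A general remedy for blindness must therefore use more than rapid mixing within modes.

## 5 Proofs

### 5.1 Proof of Theorem 2

Fix $f\in\mathcal T_L$ and $g$ with $\|g\|_s\le A$. Let $p_0$ be the density of $\mathbb P_f$, put $\pi=\pi_f$, and write $d\mathbb P_{f,g}/d\mathbb P_f=1+u(x)$. The null corresponds to $u=0$. By Lemma B.1, the functions $\pi$, $1/\pi$ and $u$ are bounded by a constant, both in $\|\cdot\|_s$ and uniformly. Since $\int u\pi=0$,
$$\chi^2:=\int u^2\pi\le\int(u-\hat u(0))^2\pi\lesssim\sum_{\omega\ne0}|\hat u(\omega)|^2. \tag{7}$$

**Mean.** Integration by parts gives $\mathbb E\Psi=-\int k(\cdot-x)v(x)dx$ with $v=\pi\nabla u$. By (1),
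$$D^2:=\|\mathbb E\Psi\|^2\ge\|v\|_{-1}^2-J^{-2s}\|v\|_{s-1}^2 .$$
Lemma B.1 gives $\|v\|_{-1}\gtrsim\|\nabla u\|_{-1}$ and $\|v\|_{s-1}\lesssim1$. With (4) and (7),
$$D^2\ge c\chi^2-C\Delta_{n,L}. \tag{8}$$

**Second moment.** For $\delta\in\mathbb R^r$ with $|\delta|=L^{-1/2}$, the curvature bound gives $p_0(w+\delta)\ge p_0(w)e^{\langle\delta,\zeta(w)\rangle-1/2}$. Integrate over $z$, take $\delta=\pm L^{-1/2}e_l$, and use $a^2\le e^a+e^{-a}$. This yields
$$\int|\zeta(x,z)|^2p_0(x,z)\,dz\lesssim L\quad\text{for every }x.$$
Hence, by (2) and Parseval's identity,
$$\mathbb EK_0(W_1,W_2)^2\lesssim L^2\|k\|_0^2+L\|\nabla k\|_0^2+\|\operatorname{tr}\nabla^2k\|_0^2\lesssim S^2 .$$

**Conclusion.** Lemma A.2 and (4) give
$$\mathbb EU_n=D^2,\qquad\operatorname{Var}U_n\lesssim D^2\Delta_{n,L}+\Delta_{n,L}^2. \tag{9}$$
Under the null $D=0$, so Chebyshev's inequality gives level $\alpha$ for large $C_1$. If $\chi^2\ge C_2\Delta_{n,L}$, then (8) makes $D^2/\Delta_{n,L}$ as large as we wish by the choice of $C_2$. In particular, we can ensure $D^2/2>C_1\Delta_{n,L}$ and $\mathbb P(U_n\le D^2/2)\le\beta$. ∎

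### 5.2 Proof of Theorem 3

**Level.** The involution $\iota(w,\delta)=(w+2\delta,-\delta)$ preserves $dw\otimes\mathcal N(0,\tau^2I_r)$. By (5),
$$\xi(\iota(w,\delta))=-\frac{f(w)}{f(w+2\delta)}\,\xi(w,\delta).$$
So $R_i\xi_i$ is the value of $\xi$ at a point drawn from the orbit $\{(W_i,\delta_i),\iota(W_i,\delta_i)\}$, with probabilities proportional to $f$. Under the null, this is also the conditional law of $(W_i,\delta_i)$ given its orbit. Given all orbits, $U_n(\xi),U^{(1)},\dots,U^{(c_b)}$ are therefore i.i.d. This proves (i).

**Kernels.** The function $\Lambda_b$ is a probability density bounded by $(2\pi/b)^r$. Its Fourier coefficients $\prod_l\operatorname{sinc}^2(b\omega_l/2)$ are nonnegative, and they are at least $c$ when $|\omega|\le1/b$. Thus
$$\hat k_0(\omega)\gtrsim1,\qquad\hat k_1(\omega)\gtrsim L/(1+|\omega|^2)\qquad(|\omega|\le J). \tag{10}$$
Also $\int\Lambda_{2^{-j}}\Lambda_{2^{-j'}}\lesssim2^{r\min(j,j')}$. Hence, by (14) in Appendix A,
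$$\|k_0\|_0^2+\|k_1\|_0^2\lesssim J^r+L^2\sum_{j=0}^{\log_2J}2^{j(r-4)}\asymp S^2. \tag{11}$$

**Mean.** Use the notation of Section 5.1. After a change of variables in $w$, the two components of $\mathbb E\xi$ are $\int k_a(\cdot-x)v_a(x)dx$ for $a=0,1$. Here $v_a=\pi u_a$ and
$$u_0(x)=u(x)-\mathbb E\,u(x-2\delta),\qquad u_1(x)=\mathbb E[(\delta/\tau)\,u(x-\delta)].$$
Their Fourier coefficients are
$$\hat u_0=(1-e^{-2\tau^2|\omega|^2})\hat u,\qquad\hat u_1=-i\tau\omega\,e^{-\tau^2|\omega|^2/2}\hat u .$$
Use $u_0$ when $\tau|\omega|\ge1$ and $u_1$ otherwise. With (7) and Lemma B.1,
$$\chi^2\lesssim\|u_0\|_0^2+L\|u_1\|_{-1}^2\lesssim\|v_0\|_0^2+L\|v_1\|_{-1}^2 .$$
The same lemma gives $\|v_0\|_s^2+L\|v_1\|_{s-1}^2\lesssim\|u\|_s^2\lesssim1$. So the frequencies $|\omega|>J$ contribute at most $CJ^{-2s}$ to the right-hand side above. By (1) and (10), inequality (8) holds for $D^2=\|\mathbb E\xi\|^2$.

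**Second moment.** Consider any law of $(W,\delta)$ whose density with respect to $dw\otimes\mathcal N(0,\tau^2I_r)$ is at most $Cp_0(w)$. The curvature bound gives
$$f(w+\delta)^2\le e^{L|\delta|^2}f(w)f(w+2\delta).$$
For $G\ge0$, it follows that
$$\mathbb E\Big[\frac{f(W+\delta)^2}{f(W)^2}\frac{|\delta|^2}{\tau^2}G(X+\delta)\Big]\lesssim\mathbb E_{\delta\sim\mathcal N(0,\tau^2I_r)}\Big[\frac{|\delta|^2}{\tau^2}e^{L|\delta|^2}\int\pi(x+2\delta)G(x+\delta)dx\Big]\lesssim\int G .$$
The same bound holds for the weight $f(W+2\delta)/f(W)$ at the location $X+2\delta$, because the Gaussian mean of $e^{4L|\delta|^2}$ is $2^{r/2}$. It also holds for the weight $1$ at $X$.

The inner product $\langle\xi_1,\xi_2\rangle$ is a sum of five terms. Each is bounded by the product of two such weights and a kernel at the difference of their locations. Applying the bound to both observations and using (11) gives $\mathbb E\langle\xi_1,\xi_2\rangle^2\lesssim S^2$. Thus (9) holds for $U_n(\xi)$.

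**Replicates.** Let $p=(1+u)p_0$. A resampled point has density
$$\big(p(w)+p(w+2\delta)\big)\frac{f(w)}{f(w)+f(w+2\delta)}\lesssim p_0(w),$$
so the second-moment bound applies to it. The variables $R_i\xi_i$ are i.i.d. They are centred because $\mathbb E[R_i\mid W_i,\delta_i]=0$. Lemma A.2 gives $\mathbb E(U^{(j)})^2\lesssim\Delta_{n,L}^2$.

Since $\alpha(c_b+1)\ge2$, the test rejects if $U_n(\xi)>D^2/2$ and at most $\alpha(c_b+1)/2$ replicates exceed $D^2/2$. By the inequalities of Chebyshev and Markov, this fails with probability at most
$$C\big(\Delta_{n,L}/D^2+\Delta_{n,L}^2/D^4\big).$$
Together with (8), this proves (ii).

**Cost.** Only $f(W_i)$, $f(W_i+\delta_i)$ and $f(W_i+2\delta_i)$ are used. Up to diagonal terms, each statistic consists of $O(\log n)$ sums $\sum_{i,j}c_ic_j\Lambda_b(y_i-y_j)$ over $O(n)$ points. The function $\Lambda_b(y_i-\cdot)$ is multilinear on $O(1)$ boxes and vanishes elsewhere. Each sum therefore reduces to $O(n)$ orthogonal range sums, which cost $O(n\log^rn)$ in total (Bentley, 1980). Choi et al. (2026) use related data structures for two-sample tests. ∎

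### 5.3 Proof of Theorem 4

Constants may depend on $B$. Let $k_*=\lfloor s+r/2\rfloor+1$ and $d_0=15(2k_*+3)$.

**One well.** Put $\Gamma(w)=\sum_{l\le d}(1-\cos w_l)$, $t_0=dL^{-3/4}$ and $t_1=dL^{-1/2}$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
$$h(t)=\int_t^\infty\vartheta\Big(\frac{4\log(t'/t_0)}{\log L}\Big)dt',\qquad t\ge0 .$$
Then $h(t)=h(0)-t$ on $[0,t_0]$ and $h=0$ on $[t_1,\infty)$. Moreover,
$$-1\le h'\le0,\qquad |th''(t)|\lesssim1/\log L,\qquad |h^{(j)}|\lesssim L^{j-1}\quad(1\le j\le k_*).$$
Since $\|\nabla^2\Gamma\|\le1$ and $|\nabla\Gamma|^2\le2\Gamma$, we have $\|\nabla^2(h\circ\Gamma)\|\le1+C_0/\log L$ for an absolute $C_0$. This fixes $\kappa$, and $\kappa h\circ\Gamma$ has curvature at most $L$.

Let $F=e^{\kappa h\circ\Gamma}-1$, $M=\int F$ and $\mu=F/M$. Let $\nu_d$ be the density proportional to $G=e^{\kappa(h(0)-\Gamma)}$. It is a product density with $x$-marginal $\nu$. Treating $\Gamma\le t_0$ and $\Gamma>t_0$ separately gives $|F-G|\le e^{\kappa(h(0)-t_0)}$. Also $\int G\ge e^{\kappa h(0)}(c/\sqrt L)^d$, and $\kappa t_0\ge dL^{1/4}/2$ for large $L$. Thus, for large $L_0$,
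$$M\ge1,\qquad\|\mu-\nu_d\|_{L^1}\le L^{-d}. \tag{12}$$
The support of $F$ lies in $\{\Gamma\le t_1\}$. By Markov's inequality, again for large $L_0$,
$$\operatorname{vol}\{\Gamma\le4t_1\}\le e^{4d}\int e^{-\sqrt L\,\Gamma}\le(CL^{-1/4})^d\le L^{-d/5}. \tag{13}$$

**The target.** Let $N=\lceil L^{d/15}\rceil$. Draw i.i.d. centres $c_1,\dots,c_N\in\mathbb T^d$. Their first $r$ coordinates $y_j$ have density $\rho$, and the other coordinates are independent and uniform. Set
$$f_\rho=1+\sum_{j\le N}F(\cdot-c_j).$$

**Proof of (i).** The function $\sqrt{\Gamma(w-w')}$ is a metric, so two wells can meet only if $\Gamma(c_j-c_{j'})\le4t_1$. Since $\rho\lesssim1$, (13) shows that all wells are disjoint except with probability $CN^2L^{-d/5}\lesssim1/L$. In that case $\log f_\rho=\kappa\sum_jh(\Gamma(\cdot-c_j))$ has curvature at most $L$.

Let $\tilde\nu$ be the $x$-marginal of $\mu$, and put $\bar\pi=N^{-1}\sum_j\tilde\nu(\cdot-y_j)$. Then $\pi_{f_\rho}=(1+NM\bar\pi)/(1+NM)$. The bounds on $h^{(j)}$ give $|\partial_l^{k_*}F|\lesssim L^{k_*}(F+1)$, and so $\|\partial_l^{k_*}\mu\|_{L^1}\lesssim L^{k_*}$. The Fourier coefficients of $\tilde\nu$ are therefore at most $C(L/|\omega|)^{k_*}$, which gives $\|\tilde\nu\|_s\lesssim L^{k_*}$. Consequently,
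$$\|\pi_{f_\rho}-\bar\pi\|_s\lesssim\frac{L^{k_*}}N,\qquad\mathbb E\|\bar\pi-\tilde\nu*\rho\|_s^2\lesssim\frac{L^{2k_*}}N,\qquad\|(\tilde\nu-\nu)*\rho\|_s\le BL^{-d}.$$
As $N\ge L^{2k_*+3}$, Markov's inequality proves (i).

**Proof of (ii).** We modify the experiment four times. Each step changes the rejection probability by at most $C/L$.

1. *Remove the background.* The term $1$ in $f_\rho$ has mass at most $C/N$ under $\mathbb P_{f_\rho,g}$. At cost $Cn/N$, we may draw the data from the density proportional to $e^g\sum_j\mu(\cdot-c_j)$. We do so by rejection sampling. A trial draws a uniform index $j$ and a point $W\sim\mu(\cdot-c_j)$, and accepts with probability $e^{g(X)-B}/2\in[e^{-2B}/2,1/2]$.

2. *Use fresh centres.* Let every trial draw a fresh centre along with its index. Indices that are never drawn receive independent centres at the end. This agrees with step 1 unless an index repeats. In the modified process, the number $T$ of trials is independent of the indices, and $\mathbb ET^2\lesssim n^2$. A repeat thus has probability at most $Cn^2/N\le CL^{-d/60}$. The accepted points and their centres $(W_i,C_i)_{i\le n}$ are now i.i.d., with density proportional to $e^{g(x)}\mu(w-c)\rho(y)$.

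3. *Delete the other wells.* Answer the queries with $f^\circ=1+\sum_{i\le n}F(\cdot-C_i)$. The query points of this run depend only on the accepted pairs and the coins of $\varphi$. Condition on these and on which trials were accepted. Every other centre then has density at most $2\rho$, since a trial is rejected with probability at least $1/2$. By (13), some query lies in the closed support of another well with probability at most $CmNL^{-d/5}\lesssim1/L$. Otherwise the runs with $f^\circ$ and $f_\rho$ coincide.

4. *Replace $\mu$ by $\nu_d$* in the law of the pairs. By (12), this costs at most $CnL^{-d}$.

After step 4, the first $r$ coordinates of $W_i$ and $C_i$ have joint law $\mathbb Q_{\rho,g}$. The remaining coordinates are independent of them, with a law that does not involve $\rho$ or $g$. The test $\psi$ generates these coordinates itself and runs $\varphi$ with the oracle $f^\circ$. ∎

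### 5.4 Proof of Theorem 1

Theorem 2 gives the upper bound. For the lower bound, let $\varepsilon>0$ be a small constant. The implicit constants below do not depend on it.

**Prior.** Let $\Omega$ contain one frequency from each pair $\pm\omega$ with $0<|\omega|\le J$. Put $\phi_\omega(x)=\sqrt2\cos\langle\omega,x\rangle$. With independent uniform signs $\eta_\omega$, set
$$g=\sum_{\omega\in\Omega}\eta_\omega\theta_\omega\phi_\omega,\qquad\theta_\omega^2=\frac{\varepsilon\sigma_\omega^4}{nS}.$$
Then $\|g\|_0^2=\varepsilon S/(2n)$, and $\|g\|_s^2\lesssim\varepsilon$ by the choice of $J$.

Let $\rho_g$ be the density proportional to $1/(\nu*e^g)$. Convolution with $\nu$ is a contraction for $\|\cdot\|_s$, so Lemma B.1 gives $\|\rho_g-1\|_s\lesssim\sqrt\varepsilon$. Take $\varepsilon$ small and $L_0$ large. On the event in Theorem 4(i), the target $f=f_{\rho_g}$ then lies in $\mathcal T_L$ and has $1/2\le\pi_f\le2$. Furthermore $\|g\|_s\le A$, and
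$$\chi^2(\mathbb P_{f,g},\mathbb P_f)=\frac{\operatorname{Var}_{\pi_f}(e^g)}{(\int e^g\pi_f)^2}\gtrsim\iint(g(x)-g(x'))^2dx\,dx'\gtrsim\varepsilon\Delta_{n,L}.$$
The random target associated with $\rho=1$ also lies in $\mathcal T_L$ with probability at least $1-C/L$.

Suppose a test satisfies (3) with $\Delta=c\varepsilon\Delta_{n,L}$, where $c$ is the constant implicit in the last display. Theorem 4 yields a test $\psi$ such that
$$\mathbb Q^n_{1,0}(\psi\text{ rejects})\le\alpha+C/L,\qquad\mathbb Q^n_{\rho_g,g}(\psi\text{ rejects})\ge1-\beta-C/L\quad\text{for all }\eta .$$
We show that this is impossible.

**Likelihood ratio.** Norms and inner products now refer to $\mathbb Q_{1,0}$. By the choice of $\rho_g$,
$$\frac{d\mathbb Q_{\rho_g,g}}{d\mathbb Q_{1,0}}=\frac{e^{g(X)}}{(\nu*e^g)(Y)}=\frac{e^{\bar g}}{\mathbb E[e^{\bar g}\mid Y]}=:1+\ell_g,\qquad\bar g=g(X)-\mathbb E[g(X)\mid Y].$$
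For small $\varepsilon$ we have $|\bar g|\le1$. Hence $|e^{\bar g}-1-\bar g|\le\bar g^2$ and $1\le\mathbb E[e^{\bar g}\mid Y]\le1+\mathbb E[\bar g^2\mid Y]$. It follows that $\|\ell_g-\bar g\|_{L^2}\le4\|\bar g\|_{L^4}^2$. If $\bar g$ and $\bar g'$ both have $L^4$-norm at most $a$, then
$$\langle\ell_g,\ell_{g'}\rangle\le\langle\bar g,\bar g'\rangle+24a^3,\qquad\langle\bar g,\bar g'\rangle=\sum_{\omega\in\Omega}\eta_\omega\eta'_\omega\theta_\omega^2(1-\hat\nu(\omega)^2).$$

**Remainder.** Define $\bar\phi_\omega$ in the same way as $\bar g$. By (6),
$$1-\hat\nu(\omega)^2=\|\bar\phi_\omega\|_{L^2}^2\le\|\bar\phi_\omega\|_{L^4}^2\le4\|\phi_\omega(X)-\phi_\omega(Y)\|_{L^4}^2\lesssim\min(1,|\omega|^2/L)\lesssim\sigma_\omega^{-2}.$$
The inequalities of Khintchine, Minkowski and Cauchy–Schwarz give
$$\mathbb E_\eta\|\bar g\|_{L^4}^4\le3\Big(\sum_\Omega\theta_\omega^2\|\bar\phi_\omega\|_{L^4}^2\Big)^2\lesssim\Big(\frac\varepsilon{nS}\sum_\Omega\sigma_\omega^2\Big)^2\lesssim\frac{\varepsilon^2J^r}{n^2}.$$
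Put $a^4=\varepsilon J^r/n^2$. The event $\mathcal E=\{\|\bar g\|_{L^4}\le a\}$ has probability at least $1-C\varepsilon$. Since $s>r/2$, we have $n\ge J^{2s}S\gtrsim J^{3r/2}$. Therefore $na^3\lesssim\varepsilon^{3/4}$.

**Mixture.** Let $\bar{\mathbb Q}$ be the average of $\mathbb Q^n_{\rho_g,g}$ over $\eta$, conditioned on $\mathcal E$. With $g,g'$ drawn independently from this conditioned prior,
$$\begin{aligned}1+\chi^2(\bar{\mathbb Q},\mathbb Q_{1,0}^n)&=\mathbb E(1+\langle\ell_g,\ell_{g'}\rangle)^n\\&\le\frac{e^{24na^3}}{(1-C\varepsilon)^2}\prod_\Omega\cosh\big(n\theta_\omega^2(1-\hat\nu(\omega)^2)\big)\le\frac{e^{C\varepsilon^{3/4}+C\varepsilon^2}}{(1-C\varepsilon)^2}.\end{aligned}$$
The last step uses $\cosh t\le e^{t^2/2}$ and $\sum_\Omega n^2\theta_\omega^4\sigma_\omega^{-4}\le\varepsilon^2$. For small $\varepsilon$, the total variation distance between $\bar{\mathbb Q}$ and $\mathbb Q^n_{1,0}$ is less than $(1-\alpha-\beta)/2$. For large $L_0$, this contradicts the two bounds on $\psi$. ∎

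### 5.5 Proof of Theorem 5

Constants may depend on $\pi$ and $g$.

**(i)** Let $\rho_L$ be the density proportional to $\pi\cdot(\nu*e^g)$. In $\|\cdot\|_s$, we have $\nu*\pi\to\pi$ and $\nu*\rho_L\to\pi_g$. By Theorem 4(i) and Lemma B.1, both $f_\pi$ and $f_{\rho_L}$ lie in $\mathcal T_L$ with probability tending to one. The associated tests $\psi$ thus have asymptotic level $\alpha$ under $\mathbb Q_{\rho_L,0}$.

The laws $\mathbb Q_{\pi,g}$ and $\mathbb Q_{\rho_L,0}$ have the same $Y$-marginal. Their likelihood ratio is $1+\ell=e^{g(X)}/(\nu*e^g)(Y)$, which is bounded away from zero. Under $\mathbb Q_{\rho_L,0}$, the displacement $V=X-Y\sim\nu$ is independent of $Y$. By Taylor's theorem and the symmetry of $\nu$,
$$\ell=\langle\nabla g(Y),V\rangle+O(|V|^2+1/L).$$
We have $\mathbb E\ell=0$, and (6) gives $n\mathbb E\ell^2\to t\mathcal I$ and $n\mathbb E|\ell|^3\to0$. Hence $\sum_i\log(1+\ell_i)$ converges in law to $\mathcal N(-t\mathcal I/2,t\mathcal I)$.

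By Lemma B.2 and Theorem 4(ii), the power averaged over $f_\pi$ is at most $\Phi(\sqrt{t\mathcal I}-q_\alpha)+o(1)$. Some realization in the event of Theorem 4(i) satisfies the same bound. These realizations form an admissible sequence.

**(ii)** Let $f\in\mathcal T_L$ and $g'\in\{0,g\}$, and let $p$ be the density of $\mathbb P_{f,g'}$. Its log-density has curvature at most $L'=L+O(1)$. With $v=(\nabla g,0)$,
$$H=-\operatorname{div}(pv)/p+\langle\nabla g,\nabla g'\rangle .$$
Integration by parts shows that $\operatorname{div}(pv)/p$ has mean zero and second moment
$$\mathbb E\big[\operatorname{tr}((\nabla v)^2)-v^{\mathsf T}(\nabla^2\log p)v\big]\le L'\,\mathbb E|\nabla g|^2+O(1).$$
It also gives $\mathbb E(\partial_l\log p)^4\le3L'\,\mathbb E(\partial_l\log p)^2\le3L'^2$, so $\mathbb EH^4\lesssim L^2$.

Take any sequence of targets in $\mathcal T_L$. Pass to a subsequence along which $\mathbb E|\nabla g|^2\to\mathcal I'$ and $\operatorname{Var}(H)/L\to\varsigma^2$. Then $\varsigma^2\le\mathcal I'$. Also $\mathcal I'>0$, because $\pi_f\gtrsim1$. By Lindeberg's theorem, $\sum_i(H(W_i)-\mathbb EH)/\sqrt{nL}$ converges in law to $\mathcal N(0,\varsigma^2)$. The threshold divided by $\sqrt{nL}$ converges in probability to $q_\alpha\sqrt{\mathcal I'}$.

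For $g'=0$ we have $\mathbb EH=0$, which proves validity. For $g'=g$ and admissible targets, $\mathcal I'=\mathcal I$ and $n\mathbb EH/\sqrt{nL}\to\sqrt t\,\mathcal I$. This exceeds the limiting threshold, so the limiting power is smallest when $\varsigma^2=\mathcal I$. It then equals $\Phi(\sqrt{t\mathcal I}-q_\alpha)$. ∎

### 5.6 Proof of Theorem 6

All constants in this proof are absolute.

**Construction.** On $\mathbb R^d$, put
$$\gamma(w)=e^{-|w|^2/2},\qquad b(w)=\big(1-|w|^2/(2d^2)\big)_+^{d^2}.$$
The function $b$ is log-concave, is supported in $\{|w|<2d\}$, and satisfies $b\le\gamma$. On $\{|w|^2\le2d\}$ we have $b\ge\gamma/e$, so $\int b\ge\int\gamma/(2e)$.

By Lemma B.3, choose $6$-regular expanders $G$ and $G'$ whose numbers of vertices have orders $2^{d/6}$ and $2^{d/3}$. Let $G_\pm\in\{G,G'\}$ have $N_\pm$ vertices and a root $o_\pm$. Give each vertex $v$ of $G_\pm$ a position $c_v$ in the ball of radius $64d$ concentric with $B_\pm$. Define
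$$f_\pm(w)=\gamma(w-c_{o_\pm})+\sum_{\{v,v'\}\in E(G_\pm)}\int_0^1b\big(w-c_v-t(c_{v'}-c_v)\big)dt .$$
We call the integrals *tubes*. Let $\mathcal T$ consist of all the resulting targets. Every tube lies in $B_\pm$, and $\int f_\pm=\int\gamma+3N_\pm\int b$. This proves the mass bound in (i).

**Curvature.** For $j=1,2$ and any constant $K>0$,
$$\|\nabla^jb\|\lesssim d^jb^{1-2/d^2}\le d^je^{2K}(b+e^{-Kd^2}).$$
For large $K$, we have $3N_\pm e^{-Kd^2}\le\gamma(\cdot-c_{o_\pm})$ on $B_+\cup B_-$. On this set the Gaussian terms satisfy $\|\nabla^j\gamma\|\lesssim d^j\gamma$. Hence $\|\nabla^jf_\pm\|\lesssim d^jf_\pm$ there, which bounds the Hessians of $\log f_\pm$ and $\log f$ by $Cd^2$. Elsewhere, $f_\pm$ are Gaussians with centres $O(d)$ apart, and the same bound holds.

**Poincaré inequality.** The law $\mathbb P_{f_\pm}$ is a mixture of the normalized tubes and the Gaussian, all with weights of order $1/N_\pm$. Each component $\mu_a$ is log-concave, so its Poincaré constant is $O(d^2)$ by Lemma B.4.

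Call two components adjacent if they share a vertex, assigning the Gaussian to the root. This graph is the line graph of $G_\pm$ with one added vertex. The line graph has Laplacian gap at least $6-2\sqrt5$. The enlarged graph therefore has bounded degree and gap at least $c$.

Let $\bar b=b/\int b$. Since $b$ is radially decreasing and $b\le\gamma$, we have $\|\partial_1\bar b\|_{L^1}=2\int\bar b(0,\cdot)\lesssim1$. So, for a small $c$, the normalized part $t\le c/d$ of a tube at $v$ is within $1/100$ of $\bar b(\cdot-c_v)$ in $L^1$. The normalized Gaussian dominates $\bar b(\cdot-c_{o_\pm})/(2e)$. Adjacent components thus satisfy $\int\min(\mu_a,\mu_{a'})\gtrsim1/d$.

Put $m_a=\int\phi\,d\mu_a$. Integrate $(m_a-m_{a'})^2\le2(\phi-m_a)^2+2(\phi-m_{a'})^2$ against $\min(\mu_a,\mu_{a'})$. This gives
$$(m_a-m_{a'})^2\lesssim d\,(\operatorname{Var}_{\mu_a}\phi+\operatorname{Var}_{\mu_{a'}}\phi).$$
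The law of total variance and the spectral gap yield
$$\operatorname{Var}\phi\lesssim\frac d{N_\pm}\sum_a\operatorname{Var}_{\mu_a}\phi\lesssim d^3\,\mathbb E|\nabla\phi|^2 .$$

**An experiment without graphs.** For (iii), choose roots and positions independently and uniformly. Draw the data from $\frac12\mathbb P_{f_+}+\frac12\mathbb P_{f_-}$. Except with probability $Cn2^{-d/6}$, each observation comes from the tube of a uniform edge. We compare this with the following experiment, which does not involve $G_\pm$.

Take $n+2$ infinite $6$-regular trees. Two have signs $+$ and $-$, and each of these has a revealed root. Each other tree has a fair random sign and two revealed adjacent vertices. All vertices receive independent uniform positions in the ball of their sign. The observations are drawn from the tubes of the $n$ revealed edges.

On a query $w$, first reveal the neighbours of the revealed vertex closest to $w$. Then answer using the two root Gaussians and the tubes whose endpoints are both revealed. Let $\mathcal R$ be the final revealed set together with its neighbours. Then $|\mathcal R|\lesssim n+m$.

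**Mapping the trees to the graphs.** Independently map each tree to the graph of its sign. Send a base vertex to a uniform vertex, and extend by uniform bijections between neighbourhoods. Vertices in different trees collide with probability at most $C2^{-d/6}$.

A path within a tree maps to a uniform non-backtracking walk, which can close only if its length is at least the girth. Let $j$ be the largest integer below half the girth. Given all but the last $j$ steps, at most one of the $5^j$ continuations closes the walk. By Lemma B.3, $5^{-j}\lesssim2^{-d/18}$. Since $\mathcal R$ is independent of the maps, they are injective on $\mathcal R$ except with probability $C(n+m)^22^{-d/18}$.

Whenever a tree vertex is revealed, give its position to its image, stopping at the first collision. At the end, give fresh positions to the remaining graph vertices. Conditionally on the maps, this produces independent uniform positions. Let the images of the tree roots be the graph roots. On the event of injectivity, the data then come from the tubes of the image edges, and every graph edge between revealed vertices is a revealed edge. This couples the two experiments.

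**Agreement of the answers.** All graph positions are more than $32d$ apart, except with probability $C2^{2d/3}2^{-d}$. Consider a query $w$ made before any collision, and a graph edge $\{v,v'\}$ with $v'$ not yet revealed. Given the past and the maps, unrevealed positions are independent and uniform. The edge's segment can come within $2d$ of $w$ in three ways.

- The vertex $v$ is unrevealed and $|w-c_v|\le16d$. This has probability at most $4^{-d}$.
- The vertex $v$ is revealed and $|w-c_v|\le16d$. Then $v$ is the closest revealed vertex, so the edge is revealed before the query is answered.
- We have $|w-c_v|>16d$. The angle between $w-c_v$ and $c_{v'}-c_v$ then has sine at most $1/8$. So $c_{v'}$ lies within $16d$ of the line through $c_v$ and $w$. The relevant region is covered by $O(1)$ balls of radius $32d$, and has probability at most $C2^{-d}$.

Sum over the queries and the $O(2^{d/3})$ edges. For $n,m\le e^{cd}$, with $c$ small and $d$ large, the two experiments agree except with probability $e^{-cd}/2$.

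The rejection probabilities for $(G_+,G_-)=(G,G)$ and $(G',G)$ therefore differ by at most $e^{-cd}$. In the first case the data follow $\mathbb P_f$, so the rejection probability is at most $\alpha$. In the second case $\int f_-\lesssim2^{-d/6}\int f$. Some realization of the second case satisfies (iii). ∎

## Appendix A. Auxiliary Results

**Lemma A.1 (Form of the rate).** For $L\ge1$ and $n\ge4rL$, the number $J$ exists and (4) holds.

*Proof.* Existence follows from $S(1)=\sqrt{2r}(1+L)\le n$. Counting lattice points in dyadic shells gives, for every power of two $J'$,
$$S(J')^2\asymp J'^{\,r}+L^2\sum_{j=0}^{\log_2J'}2^{j(r-4)}. \tag{14}$$
In particular $S(2J)\lesssim S(J)$, so maximality gives $J^{2s}S\asymp n$. By (14), $S\asymp J^{r/2}+L\lambda(J)$. Here $\lambda(J)$ equals $1$, $\sqrt{\log(2J)}$ or $J^{r/2-2}$ for $r\le3$, $r=4$ or $r\ge5$, respectively. Hence $J$ is comparable to the smaller of the solutions of $J^{2s+r/2}=n$ and $J^{2s}\lambda(J)=n/L$. Raising these solutions to the power $-2s$ gives the two terms of $\Delta_{n,L}$. ∎

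**Lemma A.2 (Variance bound).** Let $n\ge2$, and let $\xi_i$ be i.i.d. and square integrable, with $\mathbb E\langle\xi_1,\xi_2\rangle^2\le\sigma^2$. Put $D=\|\mathbb E\xi_1\|$. Then $\mathbb EU_n(\xi)=D^2$ and $\operatorname{Var}U_n(\xi)\le4\sigma D^2/n+4\sigma^2/n^2$.

*Proof.* Hoeffding's variance formula bounds the variance by $\frac4n\mathbb E\langle\xi_1,\mathbb E\xi_1\rangle^2+\frac{2\sigma^2}{n(n-1)}$. The operator $\mathbb E\,\xi_1\otimes\xi_1$ has Hilbert–Schmidt norm at most $\sigma$, so $\mathbb E\langle\xi_1,\mathbb E\xi_1\rangle^2\le\sigma D^2$. ∎

## Appendix B. Additional Results

**Lemma B.1 (Sobolev multiplication; see Runst and Sickel, 1996).** For $s>r/2$ and $|t|\le s$,
$$\|a\|_{L^\infty}\lesssim\|a\|_s,\qquad\|av\|_t\lesssim\|a\|_s\|v\|_t .$$
By power series, $a\mapsto e^a$ is Lipschitz for $\|\cdot\|_s$ on bounded sets. Likewise, $a\mapsto1/a$ and $a\mapsto\log a$ are Lipschitz near any smooth positive function.

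**Lemma B.2 (Asymptotic Neyman–Pearson bound; van der Vaart, 1998, Chapters 6 and 15).** Suppose the log-likelihood ratios converge in law under the null to $\mathcal N(-\sigma^2/2,\sigma^2)$, with $\sigma>0$. Then the power of tests of asymptotic level $\alpha$ has limit superior at most $\Phi(\sigma-q_\alpha)$.

**Lemma B.3 (Lubotzky et al., 1988).** For every prime $q\equiv1\pmod4$ with $q>5$, there is a connected $6$-regular graph on $q(q^2-1)$ or $q(q^2-1)/2$ vertices. Its girth is at least $2\log_5q$, and its second largest adjacency eigenvalue is at most $2\sqrt5$. Such primes exist in $[t,2t]$ for all large $t$.

**Lemma B.4 (Bobkov, 1999).** A log-concave random vector $Z$ has Poincaré constant at most $C\,\mathbb E|Z-\mathbb EZ|^2$, with $C$ absolute.
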